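# Optimal power dispatch in weakly lossy networks of full-order synchronous machines: an exact stability criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies distributed optimal frequency regulation for the first-principles model of a balanced multi-machine network with constant excitation. Stator fluxes, damper windings, line currents and capacitor voltages are all dynamic. Without stator and network losses, the model has an invariant subspace on which it is port-Hamiltonian with constant structure matrices. For sufficiently small positive losses, and under nondegeneracy conditions, the number of unstable closed-loop eigenvalues is shown to equal the Morse index of a static energy plus the number of growing DC offset modes. No offset grows if the inertias satisfy an explicit lower bound and the lowest resonance of an associated LC network is at least twice the grid frequency. The factor two is sharp. In that case the Hessian condition known from phasor models is necessary and sufficient for stability, however small the mechanical damping and droop are. An explicit sufficient condition for loss ratios up to 1/4 is also given.

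## I. INTRODUCTION

Stability guarantees for frequency controllers are nearly always derived from phasor models, in which the stators and the lines are taken to be at steady state. One would like to know when these guarantees hold for the underlying electromechanical system, and what goes wrong when they do not.

Stegink, De Persis and van der Schaft [1] showed that a lossless network of sixth-order machines is port-Hamiltonian with constant structure matrices. They deduced that the distributed controller of [3] converges locally to the optimal dispatch if the Hessian of the energy is positive. For two-axis machines, Hessian conditions were later shown to be necessary as well, for passivity in [4] and for small-signal stability in [5]. The network equations in all of these works are algebraic.

The reason for using a reduced model in [1] is the difficulty of the full-order one. Its port-Hamiltonian form [6] has a state-dependent interconnection structure, and [2] identifies this as an obstacle to a multi-machine stability proof. The available results use simplified machines or additional feedback. Damper windings are omitted and the field current is held constant in [7], and in the single-machine results [8], [9]. Networks with dynamic lines are stabilized in [10], [11], again without damper windings, by purpose-built feedback of the rotor angles. The linear analysis [12] combines line dynamics with a reduced damper model but leaves out the voltage magnitude dynamics.

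A standard singular perturbation argument does not close this gap. The flux around a loop of inductors, known as the DC offset, is undamped in a lossless network. For small resistances it therefore outlives the dynamics that a phasor model retains, and we will see that it can even grow.

Our approach starts from the zero-resistance setting of [1] and combines two classical ideas. The first is that zero resistance gives an exact invariant manifold for the stator and network transients [13]; see [14] for single-machine Lyapunov functions. The second comes from mechanics: energy minus angular momentum governs the stability of a steady rotation, and dissipation destabilizes its saddle points [15]. Applied to the rotors and the electrical network together, these ideas give an exact energy function. As in [5], we use an inertia theorem to obtain necessity.

The main contribution is a necessary and sufficient stability condition for nondegenerate steady states of the full-order closed loop with small losses. To our knowledge it is the first such condition for a multi-machine model with both damper windings and network dynamics. Theorem 1 counts the unstable eigenvalues and estimates the region of attraction for small initial offsets. Theorem 2 reduces the criterion to a static Hessian, under explicit conditions on the inertias and the network resonances. The network may be meshed, and the machines may be salient and saturated. The admissible size of the losses in these two theorems depends on the system and is not explicit. Theorem 3 gives an explicit sufficient condition, which does require a minimum droop.

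The paper is organized as follows. Sections II and III introduce the model, and Section IV derives its energy function. Section V analyzes the closed loop. Section VI treats network resonances and Section VII treats finite losses. Section VIII concludes.

## II. PRELIMINARIES

All quantities are in per unit, and time is scaled so that the synchronous frequency is 1. A three-phase quantity without zero-sequence component is a vector in $\mathbb R^2$, expressed in a frame rotating at frequency 1. The matrix $J=\begin{bmatrix}0&-1\\1&0\end{bmatrix}$ acts blockwise on stacks of such vectors. Matrices with scalar entries indexed by buses or branches act on both components alike, so they commute with $J$. A complex stack splits orthogonally as $x=x_++x_-$ with $Jx_\pm=\pm jx_\pm$. We write $|x|_A^2=x^*Ax$.

The network has $n_b$ buses, of which the first $n$ carry a machine. Its inductive branches are the stators $l=1,\dots,n$, which connect bus $l$ to ground, and lines or shunt reactors $l>n$ with reactances $X_l>0$. Let $D$ be the incidence matrix of these branches with the ground row deleted, let $D_l$ be its columns, and put
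$$L=\sum_{l>n}X_l^{-1}D_lD_l^T .$$
Shunt and series capacitors are described by $C=C^T>0$. The branch resistances are $\varepsilon R$ with $R>0$ diagonal, and the bus conductances are $\varepsilon G$ with $G=G^T\ge0$. We call the system *lossless* if $\varepsilon=0$. The rotor resistances are positive throughout.

| Symbol | Meaning |
|---|---|
| $\delta_i,\ \omega_i$ | rotor angle and frequency deviation |
| $\psi_i$ | flux linkages of the field and damper windings |
| $\lambda_l,\ f_l$ | flux linkage and current of branch $l$ |
| $v_k$ | voltage of bus $k$ |
| $M,\ R_r$ | inertias and rotor resistances (positive diagonal) |
| $I_f$ | constant rotor voltages divided by rotor resistances |
| $P_m,\ P_d$ | mechanical input and constant unknown demand |

*Table I. Variables and parameters.*

Machine $i$ stores the magnetic energy $W_i(a_i,\psi_i)$, where $a_i=e^{-J\delta_i}\lambda_i$ is the stator flux in the rotor frame.

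**Assumption 1.**

1. Each $W_i$ is smooth, $\nabla^2W_i>0$, and $\nabla^2_{a\psi}W_i$ has rank 2 everywhere.
2. $D$ has rank $n_b$, that is, every bus has an inductive path to ground.
3. No eigenvector of $C^{-1}L$ vanishes at all machine buses.

For an unsaturated machine, $W_i$ is the quadratic form of the inverse inductance matrix, and the rank condition says that each axis carries a rotor winding. Items 2 and 3 hold automatically if every bus carries a machine, as in [1].

We will use the following inertia theorem.

**Lemma 1** ([16]). *A real square matrix $A$ has no eigenvalue on the imaginary axis if and only if $A^T\Sigma+\Sigma A<0$ for some symmetric $\Sigma$. In that case $\Sigma$ is nonsingular, and its number of negative eigenvalues equals the number of eigenvalues of $A$ with positive real part.*

## III. MULTI-MACHINE MODEL

The total magnetic energy is
$$W(\delta,\psi,\lambda)=\sum_{i\le n}W_i(e^{-J\delta_i}\lambda_i,\psi_i)+\sum_{l>n}\frac{|\lambda_l|^2}{2X_l},$$
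and the branch currents are $f=\nabla_\lambda W$. The laws of Newton, Faraday and Kirchhoff give
$$\begin{aligned}
\dot\delta&=\omega,\\
M\dot\omega&=P_m-P_d-\nabla_\delta W,\\
\dot\psi&=-R_r(\nabla_\psi W-I_f),\\
\dot\lambda&=-J\lambda+D^Tv-\varepsilon Rf,\\
C\dot v&=-JCv-Df-\varepsilon Gv.
\end{aligned}\tag{1}$$
In the rotor frames these are Park's equations [2], [17], with the transformer voltages and the speed dependence retained. The inputs $P_m,P_d$ are torques, which equal powers at synchronous speed. As in [1], the demand acts at the shafts. The electrical torque
$$\partial W/\partial\delta_i=-(Ja_i)^T\nabla_aW_i(a_i,\psi_i)\tag{2}$$
depends on $(a_i,\psi_i)$ only.

Let the columns of $N$ be a basis of $\ker D$ with $N^TRN=I$. Since $N^TD^T=0$, the equations
$$\lambda=D^T\phi+RN\xi,\qquad v=w+J\phi\tag{3}$$
define a linear change of coordinates. We call $\phi$ the *bus fluxes* and $\xi=N^T\lambda$ the *offsets*. From (1),
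$$\dot\xi=-J\xi-\varepsilon\nabla_\xi W,\qquad \nabla_\xi W=N^TRf.\tag{4}$$
For $\varepsilon=0$ the remaining network equations are
$$\dot\phi=w,\qquad C\dot w=-2JCw+C\phi-Df,\tag{5}$$
and the subspace $\xi=0$ is invariant.

## IV. ENERGY FUNCTION AND PORT-HAMILTONIAN REPRESENTATION

Define the static energy and the Hamiltonian by
$$\begin{aligned}
U(\delta,\psi,\phi)&=W(\delta,\psi,D^T\phi)-I_f^T\psi-\tfrac12|\phi|_C^2,\\
H_p&=\tfrac12|\omega|_M^2+\tfrac12|w|_C^2+U.
\end{aligned}$$
Apart from a constant and the excitation term, $H_p$ is the stored energy minus the angular momentum $\sum_iM_i(1+\omega_i)+v^TCJ\phi$. The last term is the share of this momentum carried by the electrical network.

**Proposition 1.** *For $\varepsilon=0$, the restriction of (1) to $\xi=0$ is the port-Hamiltonian system*
$$\frac{d}{dt}\begin{bmatrix}\delta\\ M\omega\\ \psi\\ \phi\\ Cw\end{bmatrix}
=\begin{bmatrix}0&I&0&0&0\\-I&0&0&0&0\\0&0&-R_r&0&0\\0&0&0&0&I\\0&0&0&-I&-2JC\end{bmatrix}\nabla H_p
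+\begin{bmatrix}0\\ I\\0\\0\\0\end{bmatrix}(P_m-P_d),$$
*where the gradient is taken with respect to the displayed state. In particular,*
$$\dot H_p=\omega^T(P_m-P_d)-|\dot\psi|^2_{R_r^{-1}}.\tag{6}$$

*Proof.* We have $\nabla H_p=(\nabla_\delta W,\ \omega,\ \nabla_\psi W-I_f,\ Df-C\phi,\ w)$. The representation is thus a restatement of (1) and (5). Since $JC$ is skew-symmetric, (6) follows. ∎

**Remark 1.** The function $U$ is that of the phasor literature. For unsaturated machines, minimizing it over $\psi$ gives, up to a constant,
$$\sum_{i\le n}\left(\frac{(a_{di}-E_{fi})^2}{2X_{di}}+\frac{a_{qi}^2}{2X_{qi}}\right)+\frac12\phi^T(L-C)\phi ,\tag{7}$$
where $X_{di},X_{qi}$ are the synchronous reactances and $E_{fi}$ is the excitation emf. At a lossless steady state, $J\phi$ is the vector of voltage phasors. For $C=0$, (7) is the function tested in [5]. It is also the result of minimizing the sixth-order energy of [1], written with terminal voltages, over the internal emfs. Minimizing over variables with a positive definite Hessian block preserves both the nullity of the Hessian and its number of negative eigenvalues.

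## V. STABILITY OF THE OPTIMAL DISPATCH

### A. Closed-Loop System

To minimize the generation cost $\frac12P_m^TQP_m$ we use the controller of [1], [3]:
$$T\dot\theta=-L_c\theta-Q^{-1}\omega,\qquad P_m=Q^{-1}\theta-K\omega.\tag{8}$$

**Assumption 2.** The matrices $Q,T>0$ and $K\ge0$ are diagonal, and $L_c$ is the Laplacian of a connected undirected weighted graph. If $K=0$, the numbers $M_iT_iQ_i^2$ are not all equal.

Assumptions 1 and 2 are in force from now on.

The closed loop is invariant under the rotations $(\delta,\lambda,v)\mapsto(\delta+\alpha\mathbf 1,e^{J\alpha}\lambda,e^{J\alpha}v)$. It also conserves $\mathbf 1^TT\theta+\mathbf 1^TQ^{-1}\delta$, where $\delta\in\mathbb R^n$. Hence every solution is a rotated copy of exactly one solution in the invariant hyperplane
$$\mathbf 1^TT\theta+\mathbf 1^TQ^{-1}\delta=0.\tag{9}$$
We restrict the closed loop to (9). Stability therefore means stability modulo a common rotation.

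At a steady state, $\omega=0$ and $\theta\in\operatorname{span}\mathbf 1$. Rotational invariance gives $\mathbf 1^T\nabla_\delta W=-(J\lambda)^Tf$, so by (1)
$$\mathbf 1^TP_m=\mathbf 1^TP_d+\varepsilon(|f|_R^2+|v|_G^2).$$
Since all marginal costs $Q_iP_{mi}$ are equal, $P_m$ is the cheapest allocation of the demand and the incurred losses. For $\varepsilon=0$ it is the optimal dispatch
$$P_m^*=Q^{-1}\mathbf 1\theta^*,\qquad \theta^*=\frac{\mathbf 1^TP_d}{\mathbf 1^TQ^{-1}\mathbf 1}.$$

Write the state as $z=(x,\xi)$ with $x=(\delta,\omega,\psi,\phi,w,\theta)$. The closed loop with $\varepsilon=0$ and $\xi=0$ will be called the *ideal system*. By (6) and (8), the function
$$H=H_p-(P_m^*-P_d)^T\delta+\tfrac12|\theta-\mathbf 1\theta^*|_T^2$$
satisfies, along the ideal system,
$$\dot H=-\mathcal D,\qquad \mathcal D:=|\dot\psi|^2_{R_r^{-1}}+|\omega|_K^2+|\theta|_{L_c}^2.\tag{10}$$
Although $\mathcal D$ contains no network variable, it detects every motion.

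**Lemma 2.** *A solution of the ideal system is constant on any time interval on which $\mathcal D=0$. The same holds for the linearization at a steady state.*

*Proof.* If $\mathcal D=0$, then $\psi$ is constant and $\nabla_\psi W_i(a_i,\psi_i)=I_{fi}$. Differentiating this identity and using the rank condition gives $\dot a_i=0$. By (2), the electrical torques are constant.

Furthermore $\theta=\mathbf 1\vartheta(t)$, so $\omega_i=-T_iQ_i\dot\vartheta$. If some $K_i>0$, then $\omega_i=0$ and hence $\dot\vartheta=0$. If $K=0$, differentiating the shaft equations gives $-M_iT_iQ_i^2\,\vartheta^{(3)}=\dot\vartheta$ for all $i$, and Assumption 2 again yields $\dot\vartheta=0$. Thus $\omega=0$. The stator fluxes $\phi_i=e^{J\delta_i}a_i$ and the stator currents are then constant.

Differentiating (5) now shows that $u=e^{Jt}w$ satisfies $C\ddot u+Lu=0$, with $u_i=0$ for $i\le n$. The component of $u$ in any eigenspace of $C^{-1}L$ is obtained by applying a polynomial in $d^2/dt^2$ to $u$. It therefore vanishes at the machine buses, and is zero by Assumption 1. Hence $w=0$.

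For the linearization, the same steps apply to the variations of these quantities. ∎

At a steady state $\bar x$ of the ideal system, $\nabla U=(P_m^*-P_d,0,0)$ and $\nabla H=0$. By rotational invariance, the Hessian $\nabla^2U$ annihilates $(\mathbf 1,0,J\bar\phi)$. We call $\bar x$ *nondegenerate* if this vector spans the kernel. The Morse index $\iota_U$ is the number of negative eigenvalues of $\nabla^2U$ at $\bar x$.

**Proposition 2.** *The Jacobian $A$ of the ideal system at a nondegenerate steady state has no eigenvalue on the imaginary axis, and it has exactly $\iota_U$ eigenvalues with positive real part.*

*Proof.* For a variation $x$, put $y=(\delta,\psi,\phi)$. The quadratic part of $H$ is
$$H_2=\tfrac12\left(|\omega|_M^2+|w|_C^2+|\theta|_T^2+y^T\nabla^2U\,y\right).$$
The hyperplane (9) is complementary to the kernel of this form. On (9), the form is therefore nondegenerate with index $\iota_U$. The second-order terms of (10) give $\dot H_2=-\mathcal D$ along $\dot x=Ax$.

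An eigenvalue on the imaginary axis would give a nonzero periodic or constant solution. Along it $\mathcal D=0$, so it is constant by Lemma 2. Then $\omega=0$, $w=0$, $\theta=\mathbf 1\vartheta$ and $\nabla^2U\,y=(Q^{-1}\mathbf 1\vartheta,0,0)$. Multiplying by $(\mathbf 1,0,J\bar\phi)^T$ gives $\vartheta=0$. Nondegeneracy and (9) then give $y=0$, a contradiction.

For nonzero $x$ in the stable subspace, $H_2(x)=\int_0^\infty\mathcal D\,dt>0$ by Lemma 2. For nonzero $x$ in the unstable subspace, $H_2(x)=-\int_{-\infty}^0\mathcal D\,dt<0$. The two subspaces are complementary, so the unstable one has dimension $\iota_U$. ∎

### B. Effect of the Resistances

For $\varepsilon=0$, the Jacobian of the full closed loop at $(\bar x,0)$ has the form
$$\begin{bmatrix}A&B\\0&-J\end{bmatrix}.\tag{11}$$
By Proposition 2, the Sylvester equation $A\Pi+\Pi J=-B$ has a unique solution $\Pi$. The vector $\Pi\xi$ is the forced linear response to the offset $\xi$. Define
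$$\Gamma_0=\nabla^2_{\xi\xi}W+\nabla^2_{\xi x}W\,\Pi,\qquad \Gamma=\tfrac12(\Gamma_0-J\Gamma_0J),\tag{12}$$
with the derivatives evaluated at $(\bar x,0)$. Then $\Gamma$ commutes with $J$, and $\Gamma_0-\Gamma$ anticommutes with $J$. Let $\iota_\Gamma$ be the number of eigenvalues of $\Gamma$ with negative real part. As the next proof shows, these correspond to growing offsets.

**Theorem 1.** *Let $\bar x$ be a nondegenerate steady state of the ideal system. Then $(\bar x,0)$ continues to a smooth family of steady states $\bar z_\varepsilon$ of (1), (8), with the following properties.*

*(a) If $\iota_U>0$, then $\bar z_\varepsilon$ is unstable for all sufficiently small $\varepsilon\ge0$.*

*(b) Suppose $\Gamma$ has no eigenvalue on the imaginary axis. Then, for all sufficiently small $\varepsilon>0$, the Jacobian at $\bar z_\varepsilon$ has none either, and it has exactly $\iota_U+\iota_\Gamma$ eigenvalues with positive real part.*

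*(c) Suppose in addition that $\iota_U=\iota_\Gamma=0$. Let $\Upsilon$ be a compact connected component of a sublevel set of $H$ that contains $\bar x$ and no other steady state of the ideal system. Then there exist $r,\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$, every solution with $x(0)\in\Upsilon$ and $|\xi(0)|\le r$ converges exponentially to $\bar z_\varepsilon$.*

*Proof.* The matrix (11) is invertible, so the implicit function theorem gives $\bar z_\varepsilon$. Part (a) follows from Proposition 2 and the continuity of eigenvalues.

Put $(\tilde x,\tilde\xi)=z-\bar z_\varepsilon$ and $E=\frac12(\Gamma_0-\Gamma)J$, so that $JE-EJ=\Gamma_0-\Gamma$. Introduce the coordinates
$$\eta=\tilde x-\Pi\tilde\xi,\qquad \zeta=(I+\varepsilon E)\tilde\xi,\qquad e=(\eta,\zeta).$$
Taylor expansion of the closed loop gives, uniformly for small $\varepsilon$ and $e$,
$$\begin{aligned}
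\dot\eta&=A\eta+O\big((\varepsilon+|e|)|e|\big),\\
\dot\zeta&=-J\zeta-\varepsilon\Gamma\zeta+\varepsilon\,O\big(|\eta|+(\varepsilon+|e|)|e|\big).
\end{aligned}\tag{13}$$
The second remainder has the factor $\varepsilon$ because (4) is linear and decoupled when $\varepsilon=0$.

By Lemma 1 and scaling, there are symmetric matrices with
$$A^T\Sigma_1+\Sigma_1A\le-2I,\qquad \Gamma^T\Sigma_2+\Sigma_2\Gamma\ge2I.$$
Replacing $\Sigma_2$ by $\frac12(\Sigma_2+J^T\Sigma_2J)$ preserves the second inequality and makes $\Sigma_2$ commute with $J$. By Lemma 1, $\Sigma_1$ has $\iota_U$ negative eigenvalues and $\Sigma_2$ has $\iota_\Gamma$. Along the linearization of (13),
$$\frac d{dt}\left(\eta^T\Sigma_1\eta+\zeta^T\Sigma_2\zeta\right)\le-2|\eta|^2-2\varepsilon|\zeta|^2+O\left(\varepsilon|\eta|^2+\varepsilon|\eta||\zeta|+\varepsilon^2|\zeta|^2\right).$$
The right side is negative definite for small $\varepsilon>0$. Lemma 1 now gives (b).

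For (c) we need an attracted neighborhood that does not shrink with $\varepsilon$. Here $\Sigma_1,\Sigma_2>0$. For $\alpha\ge1$ put
$$V=\max\{\alpha|\eta|^2_{\Sigma_1},\ |\zeta|^2_{\Sigma_2}\}.$$
Where the second term attains the maximum, (13) gives
$$\frac d{dt}|\zeta|_{\Sigma_2}^2\le-\varepsilon\left(2-O(\alpha^{-1/2}+\varepsilon+|e|)\right)|\zeta|^2.$$
Fix $\alpha$ so large that this is at most $-\varepsilon|\zeta|^2$ for small $\varepsilon$ and $|e|$. Where the first term attains the maximum, $|e|=O(|\eta|)$, and so $\frac d{dt}|\eta|^2_{\Sigma_1}\le-|\eta|^2$ for small $\varepsilon$ and $|e|$.

Consequently the upper right derivative of $V$ is at most $-c\varepsilon V$ on a set $\{V\le V_0\}$, with $c,V_0>0$ independent of $\varepsilon$. There is thus a fixed open ball $\mathcal B$ around $(\bar x,0)$ that is exponentially attracted to $\bar z_\varepsilon$ for all small $\varepsilon>0$.

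By (10), $\Upsilon$ is forward invariant for the ideal system. By LaSalle's principle and Lemma 2, every ideal solution in $\Upsilon$ converges to $\bar x$, and therefore enters $\mathcal B$. By continuous dependence, so do all solutions with nearby initial states and small $\varepsilon$. Compactness of $\Upsilon$ yields $r$ and $\varepsilon_0$. ∎

**Remark 2.** The set $\Upsilon$ is the estimate used in direct methods for transient stability, and it need not be small. Since the offsets at $\bar z_\varepsilon$ are $O(\varepsilon)$, part (c) covers load steps for which the previous operating point lies in the interior of $\Upsilon$. It does not cover the large offsets that a short circuit can leave behind.

## VI. NETWORK RESONANCES

We next show that $\Gamma$ can be dropped from the criterion when the machines swing slowly and the network resonates at high frequencies.

### A. Response of the Machines

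Fix a steady state for some $\varepsilon\ge0$, with stator fluxes $\bar\lambda_i$ and currents $\bar f_i$. Absorb the constant rotation $e^{-J\bar\delta_i}$ into $W_i$ and write, at the steady state,
$$\nabla^2W_i=\begin{bmatrix}\Lambda_i&\Phi_i\\ \Phi_i^T&\Psi_i\end{bmatrix},\qquad Y_i(s)=\Lambda_i-\Phi_i(\Psi_i+sR_{ri}^{-1})^{-1}\Phi_i^T .$$
Thus $Y_i(s)$ is the inverse operational reactance and $\Lambda_i$ the inverse subtransient reactance. For $0<\Omega\le1$ define
$$\begin{aligned}
y_i&=\inf\{\lambda_{\min}(\operatorname{Re}Y_i(s)):\ \operatorname{Re}s\ge0,\ |s|\ge\Omega\},\\
\beta_i&=|\bar f_i|+\|\Lambda_i\||\bar\lambda_i|,\\
m_i&=M_i\Omega^2-(T_iQ_i^2)^{-1}-\beta_i|\bar\lambda_i| .
\end{aligned}$$
By (14) below, $0<\lambda_{\min}(Y_i(0))\le y_i\le\lambda_{\min}(\Lambda_i)$.

We call $\Omega$ a *swing bound* if $m_iy_i>2\beta_i^2$ for all $i$. In that case let $\gamma$ be the diagonal matrix with entries
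$$\gamma_i=y_i-\beta_i^2/m_i\quad(i\le n),\qquad \gamma_l=1/X_l\quad(l>n),$$
and define $\nu>0$ by
$$\nu^2=\lambda_{\min}(C^{-1}D\gamma D^T).$$
This is the lowest resonance frequency of the network in which machine $i$ is replaced by the reactance $1/\gamma_i$.

**Remark 3.** Take an unsaturated machine with $M_i=2500$, which is an inertia constant of about 4 s at 50 Hz. Let its subtransient reactances be 0.2 and its synchronous reactances at most 2. Suppose $|\bar\lambda_i|=|\bar f_i|=1$ and $T_iQ_i^2\ge1$. Then $\beta_i=6$ and $y_i\ge1/2$, so already $\Omega=1/4$ is a swing bound. For $\Omega=1$ we have $y_i-\gamma_i<0.015$.

In the rest of this section and the next, $\delta,\psi,\theta,\lambda,f,\dots$ denote the complex amplitudes of variations proportional to $e^{st}$.

**Lemma 3.** *Let $\Omega$ be a swing bound, $\operatorname{Re}s\ge0$ and $|s|\ge\Omega$. If the amplitudes satisfy the linearized shaft, rotor and controller equations, then*
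$$\operatorname{Re}\lambda^*f\ge|\lambda|_\gamma^2 .$$
*Moreover, $\lambda=0$ implies that $\delta,\omega,\psi,\theta$ and $f$ vanish.*

*Proof.* The controller gives $Q^{-1}\theta=-Z(s)\delta$ with $Z(s)=sQ^{-1}(sT+L_c)^{-1}Q^{-1}$. Simultaneous diagonalization of $(\Psi_i,R_{ri}^{-1})$ and of $(L_c,T)$ yields
$$Y_i(s)=Y_i(0)+\sum_k\frac{s}{s+\mu_{ik}}Y_{ik},\qquad Z(s)=Z_0+\sum_{k\ge1}\frac{s}{s+\mu_k}Z_k .\tag{14}$$
Here all $\mu_{ik},\mu_k$ are positive, the coefficient matrices are real and positive semidefinite, $Y_i(0)>0$, and
$$Z_0=\frac{Q^{-1}\mathbf 1\mathbf 1^TQ^{-1}}{\mathbf 1^TT\mathbf 1}.$$
Each fraction $s/(s+\mu)$ has nonnegative real part and modulus at most 1. The Cauchy–Schwarz inequality therefore gives $\|Y_i(s)\|\le\|\Lambda_i\|$ and $|x^*Z(s)x'|\le|x|_{Z(\infty)}|x'|_{Z(\infty)}$, where $Z(\infty)=T^{-1}Q^{-2}$.

The flux in the rotor frame has amplitude $a_i=\lambda_i-J\bar\lambda_i\delta_i$. Eliminating $\psi_i$ shows that $\nabla_aW_i$ has amplitude $Y_i(s)a_i$. Put $b_i=J\bar f_i-Y_i(s)J\bar\lambda_i$, so that $|b_i|\le\beta_i$. Using (2), we obtain
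$$f_i=Y_i(s)\lambda_i+b_i\delta_i,\qquad \big[(Ms^2+Ks+Z(s))\delta\big]_i=-b_i^Ta_i.\tag{15}$$
Multiply the second equation by the conjugate of $\delta_i$ and by the unit complex number that makes $M_is^2+K_is$ positive, and sum over $i$. Since $|M_is^2+K_is|\ge M_i\Omega^2$, this gives the first inequality in
$$\sum_im_i|\delta_i|^2\le\sum_i\beta_i|\delta_i||\lambda_i|\le\sum_i\frac{\beta_i^2}{m_i}|\lambda_i|^2 .\tag{16}$$
The second follows from the first by Cauchy–Schwarz. Hence
$$\operatorname{Re}\sum_{i\le n}\lambda_i^*f_i\ge\sum_{i\le n}\left(y_i|\lambda_i|^2-\beta_i|\delta_i||\lambda_i|\right)\ge\sum_{i\le n}\gamma_i|\lambda_i|^2 .$$
For $l>n$ we have $f_l=\gamma_l\lambda_l$, which proves the inequality. If $\lambda=0$, then $\delta=0$ by (16), and the other listed amplitudes vanish with it. ∎

### B. A Static Criterion

**Theorem 2.** *Let $\bar x$ be a nondegenerate steady state of the ideal system at which $\Omega=1$ is a swing bound with $\nu\ge2$. Then $\Gamma+\Gamma^T>0$. Consequently, for all sufficiently small $\varepsilon>0$, the Jacobian at $\bar z_\varepsilon$ has exactly $\iota_U$ eigenvalues with positive real part, and*
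$$\bar z_\varepsilon\text{ is exponentially stable}\iff\nabla^2U\ge0\text{ at }\bar x.$$
*In the stable case Theorem 1(c) applies.*

*Proof.* Take $\xi=\xi_-\ne0$. Then $(\Pi\xi,\xi)e^{jt}$ solves the lossless linearization. Its amplitudes satisfy $\Gamma_0\xi=N^TRf$ by (4) and (12), and $Df=-C(j+J)^2\phi=4C\phi_+$ by (5). Since $\xi$ is an eigenvector of $J$, we have $\xi^*\Gamma\xi=\xi^*\Gamma_0\xi$. Therefore, by (3),
$$\xi^*\Gamma\xi=\lambda^*f-\phi^*Df=\lambda^*f-4|\phi_+|_C^2 .$$
As $\xi_+=0$, we have $\lambda_+=D^T\phi_+$, and so $|\lambda_+|_\gamma^2\ge\nu^2|\phi_+|_C^2\ge4|\phi_+|_C^2$. Lemma 3 with $s=j$ now gives
$$\operatorname{Re}\xi^*\Gamma\xi\ge|\lambda_-|_\gamma^2>0,$$
where strictness follows from $N^T\lambda_-=\xi$.

Complex conjugation gives the same conclusion for $\xi=\xi_+$. Since $\Gamma+\Gamma^T$ commutes with $J$, it is positive definite. The remaining claims follow from Theorem 1. ∎

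The hypotheses and the criterion involve $K$ and $L_c$ only through Assumption 2. The admissible range of $\varepsilon$ does depend on them.

### C. Failure of the Phasor Criterion

A resonance below the second harmonic can invalidate the phasor prediction in two ways. The first is invisible even to the energy function.

**Proposition 3.** *Theorem 2 is false if the condition $\nu\ge2$ is replaced by $\nu\ge\nu_0$ for any $\nu_0<2$.*

*Proof.* Take a single bus with one unsaturated machine, $E_f\ne0$, $K>0$, and a shunt reactor $X_2=1/C$. Let the inverse subtransient reactances be $5\pm\Delta$ with $0<\Delta\le1$, and choose $C=(30-\Delta^2)/18>1$. Since $L=C$, (7) shows that the steady state $\bar a_1=(E_f,0)$ is nondegenerate with $\iota_U=0$.

Take $R=\frac12I$ and $N=(1,-1)^T$, so that $\xi=\lambda_1-\lambda_2$, and consider the amplitudes in the proof of Theorem 2. As $M\to\infty$ and $R_r\to0$, the map $\lambda_1\mapsto f_1$ defined by (15) tends to $\Lambda_1$. In the basis $(1,\mp j)^T/\sqrt2$ attached to the rotor axes, this matrix has diagonal entries 5 and off-diagonal entries $\Delta$. In the limit, the equation $f_1+f_2=4C\phi_+$ reads
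$$\begin{bmatrix}5-3C&\Delta\\ \Delta&5+C\end{bmatrix}\begin{bmatrix}\lambda_{1+}\\ \lambda_{1-}\end{bmatrix}=\begin{bmatrix}0\\ C\xi\end{bmatrix}.$$
The determinant is $\Delta^2(C-1)/6\ne0$, and $\lambda_{1-}=C\xi/(C-1)$. Hence, in the limit,
$$\Gamma\xi=\tfrac12(f_1-f_2)_-=C(\xi-\lambda_{1-})=-\frac{C}{C-1}\,\xi .$$
By continuity, both eigenvalues of $\Gamma$ have negative real part for large $M$ and small $R_r$. By Theorem 1(b), $\bar z_\varepsilon$ is then unstable for all small $\varepsilon>0$.

For these parameters $\Omega=1$ is a swing bound. In the same limit $\nu^2\to1+(5-\Delta)/C$, which tends to 4 as $\Delta\to0$. ∎

The second mechanism is captured by $U$, but it is lost when the bus fluxes are eliminated.

**Corollary 1.** *Suppose that $L_{kk}<C_{kk}$ at some bus $k>n$. Then every nondegenerate steady state of the ideal system has $\iota_U\ge2$. For every controller (8) satisfying Assumption 2, $\bar z_\varepsilon$ is unstable for all sufficiently small $\varepsilon$.*

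*Proof.* The diagonal block $\nabla^2_{\phi_k\phi_k}U=(L_{kk}-C_{kk})I$ is a negative definite $2\times2$ matrix. Apply Theorem 1(a). ∎

**Remark 4.** The inequality holds at the junction of a line of reactance $X_L$ with a series capacitor of reactance $X_C<X_L$. A phasor model sees an ordinary line of reactance $X_L-X_C$, up to shunt capacitance. The instability is the classical subsynchronous resonance [17], which sufficient line resistance can suppress. In Theorem 1 it is counted by the same Morse index as loss of synchronism.

## VII. FINITE LOSSES

Now fix any $\varepsilon>0$ and a steady state of (1), (8). Put $\Lambda_l=X_l^{-1}I$ for $l>n$, $\Lambda=\operatorname{blockdiag}(\Lambda_l)$ and $\Xi=D\Lambda D^T$. The *loss ratio* $\rho$ is the smallest number such that
$$\varepsilon R_l\|\Lambda_l\|\le\rho\ \text{ for all }l,\qquad \varepsilon G\le\rho\,\Xi .$$

Let $S$ be the Jacobian of $(\nabla_\delta W,\nabla_\psi W)$ with respect to $u=(\delta,\psi)$ when $\lambda,v$ are determined by $\dot\lambda=0$, $\dot v=0$. This is the Jacobian of the lossy phasor model. The proof below shows that it is well defined under the bounds in part (b). Put
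$$\hat S=S+\operatorname{blockdiag}(Z_0,0),\qquad F_i=\Lambda_i^{-1/2}\begin{bmatrix}J\bar f_i-\Lambda_iJ\bar\lambda_i&\ \Phi_i\end{bmatrix}.$$

**Theorem 3.** *Let $\Omega$ be a swing bound at the given steady state.*

*(a) If $\nu>2+2\rho$, the closed-loop Jacobian has no eigenvalue with $\operatorname{Re}s\ge0$ and $|s|\ge\Omega$.*

*(b) Suppose that $\Omega\le\frac14$, $\rho\le\frac14$, $\nu\ge4$ and $\hat S+\hat S^T>0$. Let $\tau\ge0$ satisfy $|\operatorname{Im}u^*\hat Su|\le\tau\operatorname{Re}u^*\hat Su$ for all complex $u$. If, for every machine,*
$$\begin{bmatrix}K_i-\tau\Omega M_i&0\\0&R_{ri}^{-1}\end{bmatrix}>\sqrt{2(1+\tau^2)}\left(4\rho+\frac7{\nu^2}\right)F_i^TF_i,\tag{17}$$
*then the steady state is exponentially stable.*

*Proof.* Let $s=\sigma+j\varpi$ be an eigenvalue with $\sigma\ge0$. By conjugation we may take $\varpi\ge0$. With $p=sI+J$, the network equations are
$$p\lambda=D^Tv-\varepsilon Rf,\qquad (pC+\varepsilon G)v=-Df.\tag{18}$$

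*(a)* Let $|s|\ge\Omega$. It suffices to show that $\lambda=0$, since Lemma 3 and (18) then make the whole eigenvector vanish. With $p_\pm=s\pm j$, (18) gives
$$\overline{p_\pm}\,\lambda_\pm^*f_\pm=-p_\pm|v_\pm|_C^2-\varepsilon\left(|v_\pm|_G^2+|f_\pm|_R^2\right).\tag{19}$$

Suppose first that $\varpi>1$. By (19), $\operatorname{Im}\lambda^*f<0$ unless $f=0$. On the other hand, the symmetry of $\nabla^2W$ and (14) give
$$\operatorname{Im}\lambda^*f=\operatorname{Im}\left(\delta^*(Ms^2+Ks+Z(s))\delta+s|\psi|^2_{R_r^{-1}}\right)\ge0.$$
So $f=0$, and $\lambda=0$ by Lemma 3.

Now let $\varpi\le1$. Put $t_\pm=|\operatorname{Im}p_\pm|/|p_\pm|$. If $p_-=0$, put $t_-=0$ and note that $f_-=0$ by (19). In all cases (19) gives $\operatorname{Re}\lambda_\pm^*f_\pm\le t_\pm^2|v_\pm|_C^2$, while (18) gives
$$\nu t_\pm|v_\pm|_C\le t_\pm|D^Tv_\pm|_\gamma\le2|\lambda_\pm|_\gamma+|\varepsilon Rf_\pm|_\gamma .$$
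Since $\beta_i^2/m_i\le\gamma_i\le\|\Lambda_i\|$, (15) and (16) imply
$$|\varepsilon Rf|_\gamma\le\rho|\lambda|_\gamma+\rho\Big(\sum_im_i|\delta_i|^2\Big)^{1/2}\le2\rho|\lambda|_\gamma .$$
Combining these estimates with Lemma 3, we obtain
$$|\lambda|_\gamma^2\le\operatorname{Re}\lambda^*f\le\nu^{-2}(2+2\rho)^2|\lambda|_\gamma^2 .$$
Hence $\lambda=0$.

*(b)* By (a), we may assume $|s|<\Omega\le\frac14$. Then $\|p\|\le\frac54$ and $\|p^{-1}\|\le\frac43$. Put
$$h=\Lambda^{-1/2}f,\quad \chi=\Xi^{1/2}p^{-1}v,\quad \hat D=\Xi^{-1/2}D\Lambda^{1/2},\quad F=\Lambda^{-1/2}\nabla^2_{\lambda u}W .$$
Then $\hat D\hat D^T=I$, $h=\Lambda^{1/2}\lambda+Fu$, and $|Fu|^2=\sum_i|F_iu_i|^2$ with $u_i=(\delta_i,\psi_i)$. Equations (18) become
$$\mathcal K(s)\begin{bmatrix}h\\ \chi\end{bmatrix}=\begin{bmatrix}Fu\\0\end{bmatrix},\qquad \mathcal K(s)=\begin{bmatrix}I+\Delta_1&-\hat D^T\\-\hat D&-\Delta_2\end{bmatrix},\tag{20}$$
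where
$$\Delta_1=\varepsilon\Lambda^{1/2}p^{-1}R\Lambda^{1/2},\qquad \Delta_2=\Xi^{-1/2}(p^2C+\varepsilon pG)\Xi^{-1/2}.$$
We have $\|\Delta_1\|\le\frac13$, and the Hermitian part of $\Delta_1$ is nonnegative. Since $\Xi\ge D\gamma D^T\ge\nu^2C$, the Hermitian part of $\Delta_2$ is at least $-\frac{25}{256}I$.

Consider (20) with an arbitrary vector $g$ in place of $Fu$, and put $\ell=h-g=\hat D^T\chi-\Delta_1h$. Then $\operatorname{Re}\ell^*h\le\frac{25}{256}|\chi|^2$ and $|\chi|\le|\ell|+\frac13|h|$. The latter implies $|(h,\chi)|\le\frac43|(h,\ell)|$. Therefore
$$|g|^2=|h|^2+|\ell|^2-2\operatorname{Re}\ell^*h\ge\left(\tfrac9{16}-\tfrac{25}{128}\right)|(h,\chi)|^2\ge\tfrac13|(h,\chi)|^2 .$$
So $\mathcal K(s)$ is invertible, and the first block column of its inverse has norm at most $\sqrt3$. The same argument for $\mathcal K(s)^*$ bounds the first block row.

Let $\mathcal Y(s)$ be the upper left block of $\mathcal K(s)^{-1}$. The resolvent identity gives
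$$\|\mathcal Y(s)-\mathcal Y(0)\|\le3\max\left\{\tfrac43\rho,\ \rho+\tfrac94\nu^{-2}\right\}|s|\le d|s|,\qquad d:=4\rho+7\nu^{-2}.$$
The amplitude of $\nabla_uW$ is $(\nabla^2_{uu}W-F^TF+F^T\mathcal Y(s)F)u$, and this matrix equals $S$ at $s=0$.

If $s=0$, then $\theta\in\operatorname{span}\mathbf 1$, and (9) gives $Q^{-1}\theta=-Z_0\delta$. Thus $\hat Su=0$, and so $u=0$.

If $s\ne0$, multiplying the shaft and rotor equations by $u^*$ gives
$$\left|\,s^2|\delta|_M^2+s\kappa+\delta^*(Z(s)-Z_0)\delta+u^*\hat Su\,\right|\le d|s||Fu|^2,\tag{21}$$
where $\kappa=|\delta|_K^2+|\psi|^2_{R_r^{-1}}$. By (14), the third term has nonnegative real and imaginary parts. If $\sigma\ge\varpi$, the real part of the expression in (21) gives $\kappa\le\sqrt2\,d|Fu|^2$. If $\varpi>\sigma$, its imaginary part plus $\tau$ times its real part gives
$$\kappa-\tau\varpi|\delta|_M^2\le\sqrt{2(1+\tau^2)}\,d|Fu|^2 .$$
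In both cases (17) forces $u=0$.

By (20), $u=0$ implies $h=0$ and $\chi=0$, so the whole eigenvector vanishes. Hence there is no eigenvalue with $\operatorname{Re}s\ge0$. ∎

**Remark 5.** Apart from $\rho$, $\nu$ and the static matrix $\hat S$, the conditions of Theorem 3 concern one machine at a time. For $\varepsilon=0$, $S$ is the Schur complement of the $\phi$-block of $\nabla^2U$. It is then symmetric, so $\tau$ measures the asymmetry caused by the losses.

## VIII. CONCLUSIONS

The energy-based analysis of [1] carries over to the full-order multi-machine model once the network fluxes are split into bus fluxes and offsets. For sufficiently small losses and under nondegeneracy conditions, the unstable eigenvalues are counted by a static Morse index and an offset index. If the swing bound holds and $\nu\ge2$, the offset index vanishes, and the Hessian condition is necessary and sufficient for stability of the optimal dispatch. The threshold 2 cannot be lowered.

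Several questions remain open. The condition for finite losses is only sufficient and may be conservative for heavy resistive loads. The estimate of the region of attraction requires small initial offsets. Finally, the excitation is constant here, and it would be valuable to include regulation of the terminal voltages.
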